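# DESIGNING NEAR-OPTIMAL PARTITIONS FOR STOCHASTIC PROGRAMS WITH RECOURSE, IN PARTICULAR FOR NORMAL DATA

Claude

*Autonomous unpublished manuscript*

We study the lower bounds that partitions yield, through Jensen's inequality, for stochastic programs with a jointly convex integrand. For normal data we give a randomized scheme whose optimality gap is at most $\rho$ times that of the best partition with $s$ cells, plus an additive error measured against Lipschitz and second-moment bounds. For fixed $\rho>1$ and fixed error, it uses $O(s)$ cells and $s^{a+o(1)}$ evaluations of the integrand, where $a=(\rho/(\rho-1))^2$, whatever the dimension. No adaptive black-box scheme can lower this exponent by more than 1. For $n$ independent bounded components whose densities have bounded variation, $s^{O(\log n)}$ evaluations suffice, and the uniform distribution requires an exponent of this order. For log-concave data an exponent polylogarithmic in $n$ suffices.

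*Key words:* Stochastic Programs with Recourse, Jensen's Inequality, Partitions, Oracle Complexity.

## 1. Introduction

Let $X\subset\mathbb R^d$ be compact and convex. Let $\xi$ be a random vector in $\mathbb R^n$ with mean zero, whose law $P$ has a density, and let $f:\mathbb R^d\times\mathbb R^n\to\mathbb R$ be jointly convex. We are concerned with

$$z^*=\min_{x\in X}E_f(x),\qquad E_f(x)=E\{f(x,\xi)\}.\tag{1.1}$$

The main example is the two-stage program with complete recourse and random right-hand side,

$$f(x,\xi)=cx+\psi(h+H\xi-Tx),\qquad \psi(t)=\min\{qy\mid Wy=t,\ y\ge0\},\tag{1.2}$$

where $\psi$ is finite everywhere. A partition $\mathcal S$ of $\mathbb R^n$, with cell probabilities $p_j$ and conditional means $m_j$, gives the bound

$$z(\mathcal S)=\min_{x\in X}\sum_jp_jf(x,m_j)\le z^*.\tag{1.3}$$

Write $z_s$ for the supremum of $z(\mathcal S)$ over all measurable partitions with at most $s$ cells.

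Birge and Wets [5, Sections 3, 4 and 9] ask how the cells, or the points at which subgradients are taken, should be chosen. They report that a few cells are often enough, but that a natural refinement rule may go through many steps without progress. This leads to the question treated here. *If some partition with $s$ cells gives a good bound, can a comparable one be found with an effort that depends on $s$ but not on the dimension?*

We measure effort by evaluations. An *evaluation* at a point returns a *tangent*, that is, an affine minorant of $f$ that agrees with $f$ at that point. For (1.2) this amounts to solving one second-stage program. To express additive errors we assume that there are positive constants $D,L,V$ such that $X$ has diameter at most $D$, $f$ is $L$-Lipschitz in $x$, and

$$E\{(f(x,\xi)-\ell(x,\xi))^2\}\le V^2\quad\text{for $x\in X$ and the tangent $\ell$ returned at $(x,0)$.}\tag{1.4}$$

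Put $\sigma=\max(V,LD)$. Given a decision $x^\circ\in X$, a ratio $\rho>1$ and a tolerance $\eta\in(0,1)$, our scheme yields, with probability at least $9/10$, a partition $\mathcal S$ such that

$$E_f(x^\circ)-z(\mathcal S)\le\rho\,\bigl(E_f(x^\circ)-z_s\bigr)+8\eta\sigma.\tag{1.5}$$

It has $O(s)$ cells for fixed $\eta$. The table gives the number of evaluations for fixed $\rho$ and $\eta$, with $a=(\rho/(\rho-1))^2$. The last column refers to the worst case in high dimension and for small $\eta$, each returned cell being charged one evaluation.

| Distribution | Sufficient | Necessary for any black-box scheme |
|---|---|---|
| Normal | $s^{a+o(1)}$ | exponent at least $a-1$ |
| Independent, bounded, densities of bounded variation | $s^{O(\log n)}$ | $s^{\Omega(\log n)}$ |
| Log-concave | $s^{(\log n)^{O(1)}}$ | $s^{\Omega(\log n)}$ |

In the normal case the rule is to draw scenarios and contract them toward the mean by a factor of about $1-1/\rho$ before evaluating. At a fixed decision this rule is nonadaptive, and its exponent $a$ is exactly optimal among nonadaptive choices of tangents. Without the contraction, no polynomial number of sampled tangents attains a bounded ratio.

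These guarantees are relative. They do not assert that $z_s$ is close to $z^*$, and they concern only the Jensen side of the usual pair of bounds.

Refinement rules for rectangular cells were developed in [4, 5, 13]. Partitions guided by dual solutions were introduced by Song and Luedtke [21] and extended to continuous distributions in [20, 12]. These papers establish convergence or exactness, and to our knowledge they give no comparison with the best partition of a given size.

At a fixed decision, finding the best partition is a problem of Bregman quantization [2]. Its asymptotics in fixed dimension are studied in [7]. Approximation schemes based on means of small samples are known for the squared distance [15] and for divergences comparable to a quadratic form [1]. The polyhedral function (1.2) satisfies no such curvature condition. We replace it by a condition on $P$.

Section 2 relates partitions to affine minorants. Section 3 contains the basic inequality, and Section 4 constructs the sampling measures that it needs. The scheme and its applications appear in Section 5, and the lower bounds in Section 6.

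## 2. Partitions and affine minorants

For a finite set $\Pi$ of affine minorants of $f$, put

$$z(\Pi)=\min_{x\in X}E\Bigl\{\max_{\ell\in\Pi}\ell(x,\xi)\Bigr\}.\tag{2.1}$$

This is the subgradient bound of [5, Section 3]. The following form of the duality behind [21, 20] shows that it has the same strength as (1.3).

**2.2. Proposition.** (i) *For every partition $\mathcal S$ with $s$ cells there is a set $\Pi$ of at most $s$ affine minorants with $z(\Pi)\ge z(\mathcal S)$.*

(ii) *Let $\hat x$ attain the minimum in* (2.1). *The regions on which the distinct functions $\ell(\hat x,\cdot)$, $\ell\in\Pi$, are largest form, up to null sets, a partition $\mathcal S$ into at most $|\Pi|$ polyhedra, and $z(\mathcal S)\ge z(\Pi)$.*

**Proof.** (i) Let $\hat x$ attain the minimum in (1.3). There are subgradients $g_j\in\partial_xf(\hat x,m_j)$ with $\sum_jp_jg_j\cdot(x-\hat x)\ge0$ on $X$. Each $g_j$ is the $x$-component of a subgradient of $f$ at $(\hat x,m_j)$. The corresponding tangents $\ell_j$ satisfy, for $x\in X$,

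$$E\{\max_j\ell_j(x,\xi)\}\ge\sum_jp_j\ell_j(x,m_j)\ge z(\mathcal S).$$

(ii) Divide $\Pi$ into classes $\Pi_j$ according to the function $\ell(\hat x,\cdot)$. Since $P$ has a density, different classes tie with probability zero. For $x\in X$, the derivative of the objective of (2.1) at $\hat x$ in the direction $x-\hat x$ is therefore

$$\sum_jp_j\max_{\ell\in\Pi_j}\nabla_x\ell\cdot(x-\hat x),$$

and it is nonnegative. Adding $z(\Pi)$ to it gives $\sum_jp_j\max_{\ell\in\Pi_j}\ell(x,m_j)$, which is at most $\sum_jp_jf(x,m_j)$. □

In particular, a lower bound deduced from $s$ evaluations and convexity alone cannot exceed $z_s$, however the points were chosen. Indeed, the maximum of the $s$ tangents is a convex function consistent with all the answers.

## 3. Tangents at contracted points

In Sections 3–5 we fix $\lambda\in(0,1)$ and $\varepsilon\in(0,1]$, and set

$$\kappa=\frac{(1+\varepsilon)\lambda}{1-\lambda},\qquad\rho=1+\kappa=\frac{1+\varepsilon\lambda}{1-\lambda}.\tag{3.1}$$

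The best tangent for a cell is the one at its conditional mean, which we do not know. We show that any point of a much larger set will serve.

**3.2. Definition.** A probability measure $R$ on $\mathbb R^n$ is a *design of exponent $a$* for $P$ if the following holds. Let $S$ be a convex set with $P(S)>0$, and let $\varphi:\mathbb R^n\to[0,\infty)$ be convex and integrable. Put

$$m=E\{\xi\mid S\},\quad\Delta=E\{\varphi(\xi)\mid S\},\quad K=\{\varphi\le(1+\varepsilon)\Delta\},\quad\delta=\varepsilon P(S)/2.$$

Then

$$R\bigl((1-\lambda)m+\lambda K\bigr)\ge\delta^a.\tag{3.3}$$

A design depends on $P$, $\lambda$ and $\varepsilon$, but not on $f$.

**3.4. Lemma.** *Let $x,x^\circ\in X$, let $\ell$ be an affine minorant of $f$, and define $m,\Delta,K$ as above with $\varphi=(f-\ell)(x^\circ,\cdot)$. If $y\in(1-\lambda)m+\lambda K$, then every tangent $\ell'$ at $((1-\lambda)x+\lambda x^\circ,\,y)$ satisfies*

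$$\ell'(x,m)\ge\ell(x,m)-\kappa\Delta.$$

**Proof.** The point of tangency equals $(1-\lambda)(x,m)+\lambda(x^\circ,\zeta)$ for some $\zeta\in K$. The affine function $u=\ell'-\ell$ is nonnegative there, so

$$(1-\lambda)u(x,m)+\lambda u(x^\circ,\zeta)\ge0.$$

Since $\ell'\le f$, we also have $u(x^\circ,\zeta)\le\varphi(\zeta)\le(1+\varepsilon)\Delta$. □

Evaluating between a trial decision and an incumbent is the in-out rule of Ben-Ameur and Neto [3]. Here the same convex combination is taken in the random variable as well. We first record the consequence at a fixed decision, where no additive error is needed.

**3.5. Theorem.** *Let $f$ be an integrable convex function of $\xi$ alone, and let $R$ be a design of exponent $a$. Let $\mathcal S$ be any partition into $s$ convex cells, each of probability at least $p$. Take tangents $\ell_1,\dots,\ell_N$ at independent points drawn from $R$, where $\alpha\in(0,1)$ and*

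$$N\ge(2/(\varepsilon p))^a\log(s/\alpha).\tag{3.6}$$

*Then, with probability at least $1-\alpha$,*

$$E\{f-\max_i\ell_i\}\le\rho\Bigl(E\{f\}-\sum_jp_jf(m_j)\Bigr).$$

**Proof.** For the cell $S_j$, use Lemma 3.4 with $\ell$ a tangent at $m_j$. By (3.3) and (3.6), the probability that no point falls in the required set is at most $\alpha/s$. A point that does fall there gives

$$E\{f-\ell_i\mid S_j\}\le(1+\kappa)\bigl(E\{f\mid S_j\}-f(m_j)\bigr).$$

Multiply by $p_j$ and sum. □

We now restore the first-stage decision and allow cells of any probability. Write

$$\bar z=E_f(x^\circ)-\rho\bigl(E_f(x^\circ)-z_s\bigr)=\rho z_s-\kappa E_f(x^\circ).\tag{3.7}$$

**3.8. Proposition.** *Let $x,x^\circ\in X$ and $0<p\le1/s$, and let $N$ satisfy* (3.6). *Let $\ell_0$ be the tangent returned at $(x,0)$. For $i=1,\dots,N$, let $\ell_i$ be the tangent returned at $((1-\lambda)x+\lambda x^\circ,y_i)$, where the $y_i$ are drawn independently from a design of exponent $a$. With probability at least $1-\alpha$ there is a set $I$ of at most $s$ indices such that*

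$$E\Bigl\{\max_{i\in I\cup\{0\}}\ell_i(x,\xi)\Bigr\}\ge\bar z-V\sqrt{sp}.$$

**Proof.** Fix a set $\Pi^*=\{\ell_1^*,\dots,\ell_s^*\}$ of affine minorants, and put $\bar x=(x+\kappa x^\circ)/\rho\in X$. Let $S_j$ be the region where $\ell_j^*(\bar x,\cdot)$ is largest, with ties given to the smallest index. These regions are convex. Define

$$e_j(\xi)=\ell_j^*(x,\xi)-\kappa(f-\ell_j^*)(x^\circ,\xi)=\rho\,\ell_j^*(\bar x,\xi)-\kappa f(x^\circ,\xi).$$

The second expression shows that

$$\sum_j\int_{S_j}e_j\,dP\ge\rho z(\Pi^*)-\kappa E_f(x^\circ).$$

By (3.3), (3.6) and Lemma 3.4, with probability at least $1-\alpha$ every cell with $P(S_j)\ge p$ has an index $i(j)$ for which

$$\int_{S_j}\ell_{i(j)}(x,\xi)\,dP\ge\int_{S_j}e_j\,dP.$$

Let $I$ consist of these indices.

On the remaining cells we use $\ell_0$. There are at most $s-1$ of them, and $e_j\le f(x,\cdot)$. By (1.4) and the Cauchy–Schwarz inequality, the total loss on these cells is at most $V\sqrt{(s-1)p}$. This is strictly less than $V\sqrt{sp}$. By Proposition 2.2(i), we may choose $\Pi^*$ in advance with $z(\Pi^*)$ as close to $z_s$ as we wish, which gives the assertion. □

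## 4. Construction of designs

We keep the notation of Definition 3.2 and put

$$v=(1-\lambda)m/\lambda,\qquad b=\log(1/\delta).$$

Markov's inequality gives $P(K)\ge\varepsilon P(S)/(1+\varepsilon)\ge\delta$. If $R$ is the law of $\lambda Z$, the left side of (3.3) is the probability that $Z\in K+v$.

Call a random vector $Z$ *subgaussian* if $E\{e^{w\cdot Z}\}\le e^{|w|^2/2}$ for all $w$. For such a vector and any event $A$ of positive probability,

$$|E\{Z\mid A\}|\le\sqrt{2\log(1/\Pr(A))}.\tag{4.1}$$

To see this, take $w=E\{Z\mid A\}$ in the inequality $\exp(w\cdot E\{Z\mid A\})\le e^{|w|^2/2}/\Pr(A)$.

**4.2. Proposition.** *Suppose $\xi$ is subgaussian and has density $e^{-U}$, where $U$ is twice continuously differentiable on $\mathbb R^n$ and $\nabla^2U\preceq\beta I$. Then the law of $\lambda\xi$ is a design of exponent*

$$a=\Bigl(1+\sqrt\beta\,\frac{1-\lambda}{\lambda}\Bigr)^2.$$

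**Proof.** For every Borel set $A$ and vector $w$,

$$P(A+w)=\int_Ae^{-U(\zeta+w)}\,d\zeta\ge e^{-\beta|w|^2/2}\,E\{1_A(\xi)\,e^{-w\cdot\nabla U(\xi)}\}.$$

Taking $A=\mathbb R^n$ shows that $\nabla U(\xi)/\sqrt\beta$ is subgaussian. Now take $A=K$ and $w=v$. Jensen's inequality and (4.1) give

$$P(K+v)\ge\exp\bigl(-b-\sqrt{2\beta b}\,|v|-\beta|v|^2/2\bigr)=\exp\Bigl(-\bigl(\sqrt b+\sqrt{\beta/2}\,|v|\bigr)^2\Bigr).$$

Finally, $|m|\le\sqrt{2b}$ by (4.1). □

For normal measures this translation estimate is classical. It underlies the proof of the dual Sudakov inequality [17, Chapter 3], and related estimates control random codebooks when the error is measured by a norm [10].

**4.3. Application.** The standard normal law has $\beta=1$, and hence $a=\lambda^{-2}$. Any other mean and covariance can be absorbed into $f$.

The proposition also covers $Z+tG$, where $Z$ is any subgaussian vector, $G$ is an independent standard normal vector and $t>0$. Its density is $e^{-|\zeta|^2/(2t^2)}$ times a log-convex function. After division by $\sqrt{1+t^2}$, the vector satisfies the hypotheses with $\beta=1+t^{-2}$.

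We turn to independent components on a rectangle.

**4.4. Proposition.** *Suppose the components of $\xi$ are independent, have mean zero, lie in $[-1,1]$, and have densities of total variation at most $B$ on $\mathbb R$. Generate the components of $y$ independently as follows. With probability $1/n$, $y_i$ is uniform on $[-1,1]$. Otherwise it is $\lambda$ times the mean of three independent copies of $\xi_i$. The law of $y$ is a design of exponent*

$$a=600\,B^3\lambda^{-2}\log(3Bn/\lambda).$$

**Proof.** Each density is bounded by $B/2$, so $B\ge1$. Let $r_i$ be the density of the mean of three copies of $\xi_i$, and let $\hat r_i$ be the density of $y_i/\lambda$.

We have $r_i\le3B/2$. Differentiating two factors of the convolution shows that $r_i'$ is Lipschitz with constant $27B^3/2\le14B^3$. Since $r_i\ge0$, it follows that $(r_i')^2\le28B^3r_i$. Hence $\sqrt{r_i}$ is Lipschitz and $\|(\sqrt{r_i})'\|_2^2\le14B^3$. Also $\|\sqrt{r_i}-\sqrt{\hat r_i}\|_2^2\le\|r_i-\hat r_i\|_1\le2/n$. Therefore

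$$H_i:=\bigl\|\sqrt{r_i}-\sqrt{\hat r_i(\cdot+v_i)}\bigr\|_2^2\le28B^3v_i^2+4/n.\tag{4.5}$$

If $|\zeta|\le1$, then $|\zeta+v_i|\le1/\lambda$ and $\hat r_i(\zeta+v_i)\ge\lambda/(2n)$. Thus on $\{r_i>0\}$ the ratio $t_i=r_i/\hat r_i(\cdot+v_i)$ is at most $\Lambda=3Bn/\lambda$. Put $\theta=1/\log\Lambda<1$. For $0<t\le\Lambda$,

$$t^\theta\le1+\theta(1-t^{-1})+9(1-t^{-1/2})^2.$$

For $t\le4$ this follows from $t^\theta\le1+\theta(t-1)$, and for $t>4$ from $t^\theta\le e$. Substitute $t_i$ and integrate against $r_i$. The middle term contributes $\theta\int_{\{r_i=0\}}\hat r_i(\cdot+v_i)$, and so

$$\int r_it_i^\theta\le1+9H_i.$$

Let $r$ and $\hat r$ be the product densities. If three copies of $\xi$ lie in $K$, so does their mean. Hence $\int_Kr\ge\delta^3$, and Hölder's inequality gives

$$\delta^{3(1+\theta)}\le\Bigl(\int_K\hat r(\zeta+v)\,d\zeta\Bigr)^\theta\prod_i\int r_it_i^\theta.$$

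The vector $\xi$ is subgaussian by Hoeffding's lemma, so $|v|^2\le2b/\lambda^2$. With (4.5) we obtain

$$-\log\int_K\hat r(\zeta+v)\,d\zeta\le\bigl(6b+504B^3\lambda^{-2}b+36\bigr)\log\Lambda.$$

The right side is at most $ab$, because $b\ge\log2$. □

For log-concave laws we use a known comparison theorem. There is an absolute constant $C$ with the following property, where $\chi_n=C(\log(n+2))^C$. If $Z$ is a log-concave vector in $\mathbb R^n$ with mean zero and identity covariance, $G$ is standard normal, and $\|\cdot\|$ is the gauge of a convex set with $0$ in its interior, then

$$\chi_n^{-1}E\|G\|\le E\|Z\|\le\chi_nE\|G\|.\tag{4.6}$$

The upper inequality is due to Eldan and Lehec [11] and the lower one to Bizeul and Klartag [6]. The value of $\chi_n$ uses the isoperimetric bound of [16]. Symmetry of the gauge is not required, and unbounded sets are covered by passing to the limit.

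**4.7. Proposition.** *Suppose $P$ is log-concave, and let $a=\lceil16\chi_n^4/(\varepsilon\lambda)^2\rceil$. The law of the mean of $a$ independent copies of $\xi$ is a design of exponent $a$.*

**Proof.** Suppose first that $\Delta>0$. Since $\varphi(m)\le\Delta$, the point $m$ is interior to $K$. Let $\|\cdot\|$ be the gauge of $K-m$. If $t=\|\zeta-m\|>1$, then

$$(1+\varepsilon)\Delta=\varphi\bigl(m+(\zeta-m)/t\bigr)\le\Delta+\varphi(\zeta)/t.$$

Thus $\|\zeta-m\|\le1+\varphi(\zeta)/(\varepsilon\Delta)$ for all $\zeta$, and

$$E\{\|\xi-m\|\mid S\}\le2/\varepsilon.$$

If $\Delta=0$, then $K$ contains the interior of $S$, and the same bound holds.

Condition on all $a$ copies lying in $S$, and let $y$ be their mean. The law of $\xi-m$ given $S$ is log-concave with mean zero. The law of $\sqrt a\,(y-m)$ is also log-concave, with the same mean and covariance. After a linear change of variable, two applications of (4.6) give

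$$E\|y-m\|\le\frac{2\chi_n^2}{\varepsilon\sqrt a}\le\frac\lambda2.$$

Hence $y\in m+\lambda(K-m)$ with conditional probability at least $1/2$. The unconditional probability is at least $P(S)^a/2\ge\delta^a$. □

## 5. The approximation scheme

Proposition 3.8 supplies good tangents at any one decision. It remains to select them and to obtain a bound valid throughout $X$. For this we use greedy selection [18] and online gradient steps [22].

Let $R$ be a design of exponent $a$, let $x^\circ\in X$ and $\eta\in(0,1)$, and put

$$M=\lceil\eta^{-2}\rceil,\qquad k=\lceil s\log(1/\eta)\rceil,\qquad N=\Bigl\lceil\Bigl(\frac{2s}{\varepsilon\eta^2}\Bigr)^a\log(20sM)\Bigr\rceil.\tag{5.1}$$

Start from $x_1=x^\circ$, and carry out Steps 1–3 for $t=1,\dots,M$.

*Step 1.* Obtain $\ell_0,\dots,\ell_N$ as in Proposition 3.8, with $x=x_t$ and fresh points from $R$.

*Step 2.* Write $\Phi(I)=E\{\max_{i\in I\cup\{0\}}(\ell_i-\ell_0)(x_t,\xi)\}$. Begin with $I=\emptyset$ and repeat the following $k$ times: estimate every $\Phi(I\cup\{i\})$ within $\eta V/s$, and add to $I$ an index with the largest estimate. Let $\Pi_t=\{\ell_i\mid i\in I\cup\{0\}\}$.

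*Step 3.* Let $\ell^\xi$ be the first member of $\Pi_t$ that is largest at $(x_t,\xi)$, and define the affine function $g_t(x)=E\{\ell^\xi(x,\xi)\}$. Estimate its value at $x_t$ within $\eta V$, and estimate its gradient within $\eta L$ by a sample mean. Call the resulting affine function $\hat g_t$. Let $x_{t+1}$ be the projection on $X$ of

$$x_t-\frac{D}{L\sqrt M}\nabla\hat g_t.$$

*Step 4.* By Carathéodory's theorem, write $M^{-1}\sum_t\hat g_t$ as a convex combination $\sum_tw_t\hat g_t$ with at most $d+2$ positive weights. Return the union $\Pi$ of the corresponding sets $\Pi_t$.

**5.2. Theorem.** *Under the assumptions of Section 1, the scheme makes $M(N+1)$ evaluations and returns at most $\min(d+2,M)(k+1)$ tangents. With probability at least $9/10$,*

$$E_f(x^\circ)-z(\Pi)\le\rho\bigl(E_f(x^\circ)-z_s\bigr)+8\eta\sigma,$$

*and the partition of Proposition* 2.2(ii) *then satisfies* (1.5). *The number of arithmetic operations, random draws and projections on $X$ needed to construct $\Pi$ is polynomial in $d,n,s,N$ and $1/\eta$.*

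**Proof.** Each $\Phi(I)$ is the mean of a variable lying between $0$ and $(f-\ell_0)(x_t,\xi)$, whose second moment is at most $V^2$. Moreover $g_t(x_t)=\ell_0(x_t,0)+\Phi(I)$, and $\nabla g_t$ is the mean of a vector of length at most $L$. By Chebyshev's inequality, fresh samples of polynomial size make all the estimates accurate with probability at least $19/20$. These estimates require no evaluation of $f$.

Apply Proposition 3.8 in each round, conditionally on the past, with $p=\eta^2/s$ and $\alpha=1/(20M)$. With probability at least $19/20$, every round has a set $I^*$ with $|I^*|\le s$ and

$$\ell_0(x_t,0)+\Phi(I^*)\ge\bar z-\eta V.$$

Assume from now on that both events occur.

For every $I$,

$$\Phi(I^*)-\Phi(I)\le\sum_{i\in I^*}\bigl(\Phi(I\cup\{i\})-\Phi(I)\bigr).$$

A greedy step therefore replaces the deficit $e=\Phi(I^*)-\Phi(I)$ by at most $(1-1/s)e+2\eta V/s$. The initial deficit is at most $V$, so the final one is at most $3\eta V$. Thus

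$$g_t(x_t)\ge\bar z-4\eta V.\tag{5.3}$$

Fix $x\in X$ and let $\gamma=D/(L\sqrt M)$. Projection is nonexpansive and $|\nabla\hat g_t|\le L$, so

$$|x_{t+1}-x|^2\le|x_t-x|^2-2\gamma\bigl(\hat g_t(x_t)-\hat g_t(x)\bigr)+\gamma^2L^2.$$

Summing over $t$ and using (5.3), we find

$$\frac1M\sum_t\hat g_t(x)\ge\frac1M\sum_t\hat g_t(x_t)-\frac{LD}{\sqrt M}\ge\bar z-6\eta\sigma.$$

Finally $|g_t-\hat g_t|\le2\eta\sigma$ on $X$, whence

$$E\Bigl\{\max_{\ell\in\Pi}\ell(x,\xi)\Bigr\}\ge\sum_tw_tg_t(x)\ge\bar z-8\eta\sigma.\qquad\square$$

**5.4. Corollary.** *Fix $\rho>1$ and $\eta\in(0,1)$, and let $s\ge3$ and $n\ge3$. Then* (1.5) *is attained, with probability at least $9/10$, using $O(s)$ cells and*

(i) *$s^{(\rho/(\rho-1))^2+o(1)}$ evaluations, uniformly in $d$ and $n$, if $P$ is normal;*

(ii) *$s^{O(\log n)}$ evaluations under the hypotheses of Proposition* 4.4, *with $B$ fixed;*

(iii) *$s^{(\log n)^{O(1)}}$ evaluations if $P$ is log-concave.*

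**Proof.** Take $\lambda=(\rho-1)/(\rho+\varepsilon)$, with $\varepsilon=1/\log s$ in (i) and $\varepsilon=1$ otherwise, and use the designs of Section 4. □

**5.5. Application.** *Random right-hand sides.* In (1.2) a tangent is given by an optimal dual vector of the second-stage program. Sublinearity of $\psi$ shows that (1.4) holds with

$$V^2=E\{(\psi(H\xi)+\psi(-H\xi))^2\}.$$

If $E_f(x^\circ)\le z^*+e$, Theorem 5.2 gives

$$z^*-z(\mathcal S)\le\rho(z^*-z_s)+\rho e+8\eta\sigma.$$

A decision with expected error $O(\eta LD)$ can be found with $O(\eta^{-2})$ further evaluations [19]. For normal data, then, whenever $s$ cells determine the optimal value closely, a comparable partition can be found by solving a number of second-stage programs that is polynomial in $s/\eta$ and independent of their size.

**5.6. Implementation.** The running time in Theorem 5.2 covers the construction of $\Pi$. Finding $\hat x$ in Proposition 2.2 and computing cell probabilities and means are integration problems. They do not involve $f$, but we make no claim that they can be solved exactly in polynomial time.

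The point $\hat x$ can be avoided. Each $\Pi_t$ defines a polyhedral partition at $x_t$, whose Jensen function dominates $g_t$. The mixture of these discrete measures with weights $w_t$ therefore gives a valid lower bound with the same guarantee.

**5.7. Application.** *Random costs.* Let $Y$ be a compact set of actions, possibly discrete, and let $q(\xi)$ be an affine cost vector. One wishes to choose a short list $Y'\subset Y$ in advance so as to minimize the regret

$$E\Bigl\{\min_{y\in Y'}q(\xi)y-\min_{y\in Y}q(\xi)y\Bigr\}.$$

This is the problem of choosing the points in [5, Application 3.11], now known as $K$-adaptability [9]. Take $f(\xi)=-\min_{y\in Y}q(\xi)y$, so that each evaluation returns an action. By (5.3), one pass through Steps 1 and 2 gives, with probability at least $9/10$, a list of at most $1+\lceil s\log(1/\eta)\rceil$ actions. Its regret is at most $\rho$ times that of the best list of $s$ actions, plus $4\eta V$.

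## 6. Lower bounds on the number of evaluations

In this section $X$ is a single point, which we omit from the notation. The *gap* of a partition is $E\{f\}-\sum_jp_jf(m_j)$.

A *scheme of size $N$* is a randomized, adaptive procedure that knows $P$, makes at most $N$ evaluations, and returns a partition with at most $N$ cells. Its other computations are unrestricted. An instance consists of $f$ together with a choice of the tangent returned at each point. We use the familiar method of hiding one function beneath another, as in the oracle bounds of [8].

**6.1. Lemma.** *Let $f_0$ be convex, and let $f_1$ be a random convex function such that $\Pr\{f_1(y)>f_0(y)\}\le1/(4N)$ for every $y$. For every scheme of size $N$ there is a realization of $f=\max(f_0,f_1)$ on which, with probability at least $1/2$, the returned partition satisfies $f(m_j)=f_0(m_j)$ for all $j$.*

**Proof.** Fix a choice of tangents for $f_0$, and use it for $f$ wherever $f_1\le f_0$. Run the scheme on $f_0$. Its evaluation points and conditional means number at most $2N$ and are independent of $f_1$. With probability at least $1/2$, we have $f_1\le f_0$ at all of them, and the run on $f$ is then identical. Average over $f_1$. □

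If $\xi$ is subgaussian, then (4.1), concavity and the bound $\sum_jp_j\log(1/p_j)\le\log N$ show that every partition with at most $N$ cells satisfies

$$\sum_jp_j|m_j|\le\sqrt{2\log N}.\tag{6.2}$$

In the next two theorems $\xi$ is standard normal, $n\ge s$, and $o(1)$ refers to $s\to\infty$, uniformly in $n$. Put $\tau=\sqrt{2\log s}$, and let $u_1,\dots,u_s$ be a uniformly distributed orthonormal system. We use three standard facts:

- For a unit vector $e$ and $t\ge0$, $\Pr\{u_j\cdot e>t\}\le e^{-nt^2/2}$.
- Both $|\xi|/\sqrt n$ and $\tau^{-1}\max_ju_j\cdot\xi$ tend to $1$ in mean square.
- The difference between the two largest of the $u_j\cdot\xi$, multiplied by $\tau$, has an exponential limit law.

**6.3. Theorem.** *Fix $\lambda\in(0,1)$. For every scheme of size $N\le\frac14s^{1/\lambda^2-1}$ there is a complete recourse function $f$, satisfying* (1.4) *with $V=1+o(1)$, such that*

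(i) *some partition into $s$ equiprobable polyhedra has gap at most $1-\lambda+o(1)$;*

(ii) *with probability at least $1/2$, the returned partition has gap at least $1-o(1)$.*

**Proof.** Choose a polyhedral norm $f_0$ with $|y|\le\sqrt n\,f_0(y)\le(1+1/s)|y|$, and give it the tangent $0$ at the origin. Put

$$f_1(y)=(\lambda/\tau)\max_ju_j\cdot y.$$

Then $f=\max(f_0,f_1)$ is the gauge of a polytope, and hence has the form $\psi$ in (1.2). Since $f(\xi)\to1$ in mean square, the assertion about $V$ holds. The regions of linearity of $f_1$ have gap at most $E\{f-f_1\}=1-\lambda+o(1)$, which proves (i).

For every $y$,

$$\Pr\{f_1(y)>f_0(y)\}\le se^{-\tau^2/(2\lambda^2)}=s^{1-1/\lambda^2}.$$

Lemma 6.1 therefore applies, and (6.2) gives $\sum_jp_jf_0(m_j)=o(1)$. □

It follows that a scheme attaining (1.5) for a given $\rho$ and every fixed $\eta$ cannot have an exponent below $(\rho/(\rho-1))^2-1$. To see this, take $\lambda$ slightly above $1-1/\rho$. For nonadaptive tangents the loss of $1$ disappears, and Theorem 3.5 is sharp.

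**6.4. Theorem.** *Fix $\lambda\in(0,1)$ and $0<b<\lambda^{-2}$. Suppose that $N\le s^b$ points $y_i$ are chosen, possibly at random, independently of $f$. There is a convex $f$ with property* (i) *of Theorem* 6.3 *whose tangents $\ell_i$ at these points satisfy, with probability at least $1/2$,*

$$E\{f-\max_i\ell_i\}\ge1-o(1).$$

**Proof.** Choose $\gamma\in(0,1)$ with $\gamma^2/\lambda^2>b$, and put

$$f(y)=\tau^2\bigl(\max_ju_j\cdot y-\gamma\tau\bigr)^++\bigl(|y|/\sqrt n-\lambda\bigr)^+.$$

An evaluation returns the sum of an active affine piece of the first term and a tangent of the second, with $0$ used for a term that vanishes.

The probability that $\max_ju_j\cdot\xi<\gamma\tau$ decreases faster than any power of $s$. The minorants $\tau^2(u_j\cdot y-\gamma\tau)$ therefore give property (i).

A point with $|y_i|\le\lambda\sqrt n$ returns $0$ or one of these minorants, and it returns the $j$th with probability at most $s^{-\gamma^2/\lambda^2}$. So the set $J$ of indices found at such points has expected size $o(s)$. With probability tending to $1$, the index maximizing $u_j\cdot\xi$ lies outside $J$, and its minorant exceeds $0$ and all the others by at least $1$ at $\xi$. In that event $(f-\ell_i)(\xi)\ge1$ for all these points.

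A point with $|y_i|>\lambda\sqrt n$ returns a tangent with

$$(f-\ell_i)(\xi)\ge\frac{|\xi|-\xi\cdot y_i/|y_i|}{\sqrt n}.$$

Since $\log N=o(n)$, the minimum of the right side over $i$ tends to $1$ in probability.

Thus $(f-\max_i\ell_i)(\xi)\ge1-o(1)$ with probability tending to $1$, jointly over the $u_j$, the $y_i$ and $\xi$. This difference is always nonnegative, so Fubini's theorem and Markov's inequality yield a suitable choice of the $u_j$. □

Suppose the $y_i$ are drawn from $P$ itself, as they are when dual vectors are collected in stochastic decomposition [14]. For any fixed $b$ and $\lambda<1$, all of them then satisfy $|y_i|>\lambda\sqrt n$ with probability tending to $1$. The same proof, with any $\gamma\in(0,1)$, shows that polynomially many uncontracted tangents do not attain a bounded ratio.

Our last result shows that the factor $\log n$ in Proposition 4.4 cannot be removed.

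**6.5. Theorem.** *For every $\rho>1$ there are $c>0$ and $s_0$ with the following property. Let $s\ge s_0$ and $n\ge s^2$, and let $P$ be uniform on $[-1,1]^n$. For every scheme of size $N\le s^{c\log n}$ there is a finite polyhedral convex $f$, satisfying* (1.4) *with $V=1$, such that*

(i) *some partition into $s$ equiprobable polyhedra has gap at most $1/(2\rho)$;*

(ii) *with probability at least $1/2$, the returned partition has gap at least $3/4$.*

**Proof.** Put

$$\gamma=\frac1{6\rho},\qquad k=\lfloor\sqrt n\rfloor,\qquad w=\Bigl\lfloor\frac{\log s}{2\log(2/\gamma)}\Bigr\rfloor.$$

Let $\mu(y)$ be the mean of the $k$ largest numbers $|y_i|$. Choose disjoint sets $A_1,\dots,A_s$ of $w$ coordinates uniformly at random, and define

$$f_0(y)=\max\{\mu(y),\ 1+n^2(\|y\|_\infty-1)\},\qquad f_1(y)=\max_j\frac1w\sum_{i\in A_j}y_i-\gamma.$$

The function $f=\max(f_0,f_1)$ is nonnegative, vanishes at the origin, and is at most $1$ on the cube. With the tangent $0$ at the origin, (1.4) holds for $V=1$.

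All coordinates of $\xi$ in a given $A_j$ exceed $1-\gamma$ with probability $(\gamma/2)^w\ge s^{-1/2}$. These events are independent, so

$$E\{f_1\}\ge1-2\gamma-3e^{-\sqrt s}.$$

For large $s$, the regions of linearity of $f_1$ therefore have gap at most $3\gamma$. This proves (i).

Outside the cube, $f_1(y)\le\|y\|_\infty\le f_0(y)$. Inside it, every coordinate other than the $k$ largest in absolute value is at most $\mu(y)$. Hence $f_1(y)>f_0(y)$ requires some $A_j$ to contain more than $\gamma w$ of those $k$ coordinates. The probability of this is at most

$$s\,2^w(k/n)^{\gamma w}\le s^2n^{-\gamma w/2}.$$

With $c=\gamma/(16\log(2/\gamma))$ and $s_0$ large, this is at most $1/(4N)$, and Lemma 6.1 applies.

Since $\mu(y)\le|y|/\sqrt k$, inequality (6.2) and Jensen's inequality give

$$\sum_jp_jf_0(m_j)\le\sqrt{\frac{2\log N}{k}}+E\bigl\{(1+n^2(\|\xi\|_\infty-1))^+\bigr\}\le\sqrt{\frac{2\log N}{k}}+\frac1n.$$

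The right side tends to $0$, because $\log N\le c(\log n)^2$. On the other hand $E\{f\}\ge E\{\mu(\xi)\}\to1$. This proves (ii). □

Two gaps remain. For normal data, the best adaptive exponent lies between $(\rho/(\rho-1))^2-1$ and $(\rho/(\rho-1))^2$. For general log-concave data, it lies between a multiple of $\log n$ and a fixed power of $\log n$.
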